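# The Optimal Size of a Reduction from Conditional Random Fields to Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the size of the smallest Hidden Markov Model (HMM) that emits the labels of a linear-chain Conditional Random Field (CRF), in order, with exactly the right distribution for every setting of the weights. The HMM may have non-emitting loops, and the transition probabilities of each state may be any rational functions of one weight. For a fixed number $S\ge2$ of labels and $T$ positions with separate weights, the answer is $\Theta\big(T\sqrt{\log T}\;S^{\sqrt{2\log_S T}}\big)$. We also treat shared weights and approximation. There are CRFs with eight labels and $g$ weights for which, on suitable long inputs, any HMM that emits exactly $T$ labels and uses one weight per state needs $2^{\Omega(g)}T$ arcs to come within total variation distance $1/3$ for all weights.

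## 1 Introduction

Conditional Random Fields (Lafferty, McCallum, and Pereira, 2001) are maximum entropy (maxent) models whose outputs are sequences. Given observations $h=h_1\dots h_T$, a linear-chain CRF assigns to the labeling $x\in\{1,\dots,S\}^T$ the probability

$$P(x|h)=\frac1Z\prod_{t=1}^T\prod_{i=1}^g\lambda_i^{f_i(x_{t-1},x_t,h_t)} \qquad (1)$$

where the $f_i$ are indicator functions, the $\lambda_i$ are weights, $x_0=1$, and $Z$ normalizes. When the observations are distinct and there is one indicator for each observation and pair of labels, this becomes

$$P(x)=\frac1Z\prod_{t=1}^T\lambda_{t,x_{t-1},x_t}. \qquad (2)$$

We call Equation 2 the *free CRF*.

Goodman (2002) showed how to build, for each history, an HMM whose output distribution is that of a given maxent model. The HMM guesses an output, passes through a chain of arcs whose probabilities are the weights, and starts over if it fails. Its topology does not depend on the weights, so the two models share their parameters. He also gave networks of size linear in $T$ for Maximum Entropy Markov Models (MEMMs) and for CRFs.

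These last two networks emit nothing: the labels are read off the hidden path. For an MEMM this makes no difference, since a failure cancels only the current label, and each label can be emitted once it is accepted. In the CRF network, a failure cancels all the labels chosen so far, and an HMM cannot take back its output. The obvious repair runs a separate network over the rest of the sequence before emitting each label, and has size $\Theta(T^2)$. We ask whether the linear size can be recovered.

In Section 2, we reduce the free CRF, for fixed $S$, to an emitting HMM with

$$O\Big(T\sqrt{\log T}\;S^{\sqrt{2\log_S T}}\Big)$$

arcs, using only Goodman's kinds of transitions. In Section 3, we prove our main result: no exact reduction is smaller by more than a constant factor, whatever its topology, if each state's probabilities are rational functions of one weight. The cost per position therefore exceeds every power of $\log T$, while for MEMMs it is constant.

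In Section 4, we allow error $1/3$ and arbitrary functions of one weight, still requiring exactly $T$ outputs. We show that $T\,2^{\Omega(\sqrt{\log T})}$ arcs can be necessary even for a CRF with only $O(\sqrt{\log T})$ weights. We know of no earlier superlinear lower bound for either problem. Section 5 discusses related work and what remains open.

## 2 Reduction with Checkpoints

Following Goodman, we take all weights in $(0,1)$. For the free CRF this loses nothing, because scaling all the weights at one position leaves Equation 2 unchanged.

A *network* of length $T$ is a finite directed multigraph with a start state and an end state, subject to the following conditions.

- Each arc emits one label or nothing, and no arc leaves the end state.
- Every state lies on a path from start to end, and every such path emits exactly $T$ labels. Paths may repeat states.
- Each state other than the end *reads* at most one weight. Its outgoing probabilities are positive functions of that weight, or positive constants if it reads none, and they sum to 1.

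A run reaches the end with probability 1. The *size* of a network is its number of arcs. All paths from the start to a state $q$ emit the same number $t-1$ of labels, and we call $t$ the *time* of $q$. A state of any time may read a weight of any position.

A network is *rational* if its probabilities are rational functions. It is *plain* if each state that reads a weight $\lambda$ has just two arcs, with probabilities $\lambda$ and $1-\lambda$, as in Goodman's chains. It is *exact* if its output distribution equals that of the CRF for all weights. For an exact HMM with positive arc probabilities, the second condition above holds automatically once unreachable states are removed.

The reduction combines Goodman's restarts with checkpointing (Griewank, 1992; Binder, Murphy, and Russell, 1997). We first sample a label some distance ahead and remember it. Until that label is emitted, no weight beyond it is needed. However, an HMM can remember a label only by having $S$ copies of everything it does in the meantime. Nested checkpoints thus cost powers of $S$, and we begin by working out the best way to nest them.

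In the infinite binary tree, consider the node reached from the root by $r_0$ right steps, a left step, $r_1$ right steps, a left step, and so on, ending with $r_k$ right steps after the $k$th left step. Here $k,r_0,\dots,r_k\ge0$. Give this node the cost

$$S^k+\sum_{j=0}^k r_jS^j .$$

Let $G(n)$ be the total cost of the $n$ cheapest nodes, with $G(0)=0$.

**Lemma 1** *For $n\ge1$,*

$$G(n)=\min_{0\le m<n}\big[(n-m)+S\,G(m)+G(n-1-m)\big]. \qquad (3)$$

*Proof* The root costs 1 and every other node costs more, so a cheapest set contains the root. The left subtree is a copy of the whole tree with costs multiplied by $S$. The right subtree is a copy with costs increased by 1. The best choice with $m$ nodes on the left therefore costs $1+SG(m)+(n-1-m)+G(n-1-m)$. ◇

Recurrences of this type were studied by Fredman and Knuth (1974). Solving this one amounts to counting partitions into powers of $S$, a problem of Mahler (1940) and de Bruijn (1948). A crude estimate suffices, and we include its proof.

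**Lemma 2** *For fixed $S\ge2$, $G(T)=\Theta\big(T\sqrt{\log T}\;S^{\sqrt{2\log_S T}}\big)$.*

*Proof* Associate with a node the partition having $r_j$ parts equal to $S^j$ for $j<k$, and $r_k+1$ parts equal to $S^k$. This is a bijection between nodes and nonempty partitions into powers of $S$, and the cost is the sum of the parts.

For $k\ge1$, let $\nu_k$ be the number of nodes of cost at most $kS^k$. Taking between 1 and $S^{k-j}$ parts equal to $S^j$, for each $j<k$, shows that $\nu_k\ge S^{k(k+1)/2}$. In the other direction, summing $\exp(k-\text{cost}/S^k)$ over all partitions gives

$$\nu_k\le e^k\prod_{j\ge0}\big(1-e^{-S^{j-k}}\big)^{-1}\le 2e^{k+1}S^{k(k+1)/2}.$$

For the factors with $j<k$ we used $1-e^{-y}\ge ye^{-y}$. The remaining factors have product at most $\prod_{i\ge0}(1-e^{-2^i})^{-1}<2$.

Put $\kappa=\sqrt{2\log_S T}$, and assume $\kappa\ge4$. For $k=\lceil\kappa\rceil$ we have $\nu_k\ge T$, so $G(T)\le TkS^k$. For $k=\lfloor\kappa\rfloor-3$ we have

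$$T\ge S^{(k+3)^2/2}\ge 2^{(5k+9)/2}S^{k(k+1)/2}\ge2\nu_k,$$

so $G(T)\ge \frac12TkS^k$. ◇

**Theorem 1** *The free CRF has an exact plain network of size at most $14S^4G(T)$.*

*Proof* We build a module for each interval $[a,b]$ of $n=b-a+1$ positions and each value $y$ of $x_{b+1}$. If $b=T$, everything involving $y$ is omitted. The module has $S$ entrances and $S$ exits. From entrance $s$, it emits $x_a\dots x_b$ with their conditional distribution given $x_{a-1}=s$ and $x_{b+1}=y$, and arrives at exit $x_b$. For $n=0$, the entrances are the exits and there are no arcs.

For $n\ge1$, let $m$ attain the minimum in Equation 3, and put $u=a+m$. From entrance $s$, the module makes a non-emitting pass over $t=a,\dots,b+1$. At step $t$ it guesses $x_t$ uniformly, except that $x_{b+1}=y$. It then continues with probability $\lambda_{t,x_{t-1},x_t}$, and otherwise returns to entrance $s$. A pass guesses a given sequence and succeeds with probability

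$$S^{-n}\prod_{t=a}^{b+1}\lambda_{t,x_{t-1},x_t}.$$

Hence the value $\sigma$ of $x_u$ on the first successful pass has the correct conditional distribution. Before each guess, the state need only record $s$, $t$, the previous label, and $x_u$ if it has been guessed. Each guess with its tests takes at most $3S$ arcs, for a total of at most $3S^4(n+1)$.

After a successful pass, we go to entrance $s$ of a module for $[a,u-1]$ with right neighbor $\sigma$. There are $S$ of these modules, one for each $\sigma$. From each exit of the module for $\sigma$, an arc emits $\sigma$ and leads to entrance $\sigma$ of a single module for $[u+1,b]$ with right neighbor $y$. Given $x_{a-1}$, $x_u$ and $x_{b+1}$, the labels in the two subintervals are independent, and each group depends only on its two neighbors. So the output is correct by induction.

The size $W(n)$ of a module satisfies $W(n)\le7S^4n+S\,W(m)+W(n-1-m)$. We claim that $W(n)\le7S^4(2G(n)-n)$. Indeed, induction and Equation 3 give

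$$\frac{W(n)}{7S^4}\le 2G(n)-2n+(3-S)m+1\le 2G(n)-n,$$

since $S\ge2$ and $m+1\le n$. Finally, take the module for $[1,T]$, start at entrance 1, merge the exits, and delete unreachable states. ◇

The construction applies to any CRF in the form of Equation 1. If at most $f\ge1$ indicators are true at once at any position, we replace each test by a chain of at most $f$ tests, and the size is at most $14fS^4G(T)$.

## 3 Optimality of the Reduction

A network need not look anything like the one just built. Nevertheless, we show that its size obeys the same recurrence.

Suppose that during some interval of time the network reads no weight of a later position $p$. We can set the weights so that position $p$ dictates the last label of the interval. The network must then carry that label through the interval, and so contains $S$ disjoint copies of a solution to a shorter problem. The only alternative is to read every later position, at the cost of a state for each.

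Two points need care. First, dictating a label requires weights of 0 and 1, at which a network may loop forever, so we must take limits. Second, the copies must be disjoint as sets of states, across all values of the remaining weights. We handle both by treating the remaining weights as indeterminates.

Let $\mathcal R$ be the ring of real rational functions of the weights that are bounded on the open unit cube, wherever they are defined. It has no zero divisors. Write $F\le F'$ if the inequality holds at all points of the cube where both sides are defined.

**Lemma 3** *For any weight $\lambda$ and $c\in\{0,1\}$, the substitution $\lambda:=c$ is a well-defined ring homomorphism from $\mathcal R$ to $\mathcal R$, and it preserves $\le$.*

*Proof* Write $F\in\mathcal R$ as $A/D$ in lowest terms. If $\lambda-c$ divided $D$, it would not divide $A$. Then $F$ would be unbounded as $\lambda\to c$, for generic values of the other weights. So $D$ does not vanish identically at $\lambda=c$, and the substitution is defined and respects sums and products. For a dense set of values of the other weights, its result is the limit of $F$ as $\lambda\to c$. It therefore preserves bounds and inequalities. ◇

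A *restriction* $\rho$ is a finite sequence of these substitutions that fixes, one position after another, all the weights at some distinct positions $t\ge2$. Each of those positions is fixed in one of two ways:

- as a *copy*, with $\lambda_{t,s,s'}:=1$ if $s=s'$ and $0$ otherwise;
- as a *pin* to a label $\sigma$, with $\lambda_{t,s,s'}:=1$ if $s=\sigma$ and $0$ otherwise.

The other positions are *open*. We always have $\rho Z\ne0$. To see this, choose labels from right to left: at a fixed position $t$, each value of $x_t$ allows exactly one value of $x_{t-1}$. So some monomial of $Z$ survives, and none has a negative coefficient.

Fix an exact rational network for the free CRF. Its hitting probabilities solve nonsingular linear systems whose coefficients are rational functions, so they lie in $\mathcal R$. Let $v_q$ be the probability that a run visits state $q$, and call $q$ *$\rho$-live* if $\rho v_q\ne0$. A state that is live under an extension of $\rho$ is $\rho$-live. Also, every time has a $\rho$-live state, since the $v_q$ for states of that time sum to at least 1.

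**Lemma 4** *Let $1\le a\le d<p\le T$, and let positions $d+1,\dots,p$ be open under $\rho$. Suppose that no $\rho$-live state with time in $[a,d]$ reads a weight of position $p$. Let $\rho_\sigma$ extend $\rho$ by making positions $d+1,\dots,p-1$ copies and position $p$ a pin to $\sigma$, with the weights taken in the same order for every $\sigma$. Then each state with time in $[a,d]$ is $\rho_\sigma$-live for at most one $\sigma$.*

*Proof* Every labeling whose monomial survives $\rho_\sigma$ has $x_d=\dots=x_{p-1}=\sigma$. Thus $\rho_\sigma$ sends the polynomial $Z\cdot P(x_d\ne\sigma)$ to zero. Since $\rho_\sigma Z\ne0$, we have $\rho_\sigma P(x_d\neq\sigma)=0$.

It suffices to consider a $\rho$-live state $q$ with time in $[a,d]$. Let $\varphi_\tau$ be the probability that a run from $q$ leaves only $\rho$-live states, up to and including the step that emits $x_d$, and that $x_d=\tau$. By hypothesis, $\varphi_\tau$ involves no weight of position $p$. So $\psi_\tau=\rho_\sigma\varphi_\tau$ is the same function for every $\sigma$. By Lemma 3, $\psi_\tau\ge0$ and $\sum_\tau\psi_\tau\le1$.

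Exactness and the Markov property at the first visit to $q$ give

$$0\le v_q(1-\varphi_\sigma)\le P(x_d\ne\sigma)+\sum_{q'\text{ not }\rho\text{-live}}v_{q'} .$$

The restriction $\rho_\sigma$ sends the right side to zero, so $(\rho_\sigma v_q)(1-\psi_\sigma)=0$. If $q$ is $\rho_\sigma$-live, it follows that $\psi_\sigma=1$. This can hold for at most one $\sigma$. ◇

For an interval $I$, define $C(\rho,I)$ as the sum of two counts. The first is the number of $\rho$-live states with time in $I$. The second is the number of pairs $(q,p)$ in which $q$ is such a state, $p\in I$, and $q$ reads a weight of position $p$.

**Lemma 5** *If every position of $I$ is open under $\rho$, then $C(\rho,I)\ge G(|I|)$.*

*Proof* We use induction on $n=|I|$, for all restrictions at once. The case $n=0$ is trivial, so let $I=[a,b]$ be nonempty. Let $u\in I$ be least such that every position in $[u+1,b]$ is read by some $\rho$-live state with time in $[a,u]$. It exists because $b$ qualifies. Put $m=u-a$, $I_1=[a,u-1]$ and $I_2=[u+1,b]$.

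If $m\ge1$, then by minimality some position $p\in[u,b]$ is read by no $\rho$-live state with time in $I_1$. Apply Lemma 4 with $d=u-1$. Each $\rho_\sigma$ leaves $I_1$ open. Among states with time in $I_1$, the live sets of the $\rho_\sigma$ are disjoint subsets of the live set of $\rho$. Therefore

$$C(\rho,I_1)\ge\sum_{\sigma}C(\rho_\sigma,I_1)\ge S\,G(m).$$

The bound $C(\rho,I_1)\ge SG(m)$ is trivial if $m=0$. Induction also gives $C(\rho,I_2)\ge G(n-1-m)$.

Now $C(\rho,I)$ counts everything counted by these two terms, and they count nothing in common. In addition, it counts a live state of time $u$. It also counts, for each of the $n-1-m$ positions $p\in I_2$, a pair $(q,p)$ with $q$ of time at most $u$. Neither term includes any of these $n-m$ items. Hence

$$C(\rho,I)\ge(n-m)+SG(m)+G(n-1-m)\ge G(n). \quad ◇$$

**Theorem 2** *Every exact rational network for the free CRF has at least $G(T)/2$ states besides the end state. Consequently, for fixed $S\ge2$, the least number of states and the least number of arcs in such a network are both*

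$$\Theta\Big(T\sqrt{\log T}\;S^{\sqrt{2\log_S T}}\Big).$$

*Proof* Apply Lemma 5 to the empty restriction and $I=[1,T]$. Each state contributes at most 2 to the count, and each counted state has an outgoing arc. Theorem 1 and Lemma 2 give the rest. ◇

The proof gives a little more. If each state may depend rationally on all the weights of up to $r$ positions, it contributes at most $r+1$, so at least $G(T)/(r+1)$ states are needed. In particular, allowing a state to perform a whole MEMM-style normalization does not help. Also, rational functions that agree on an open set agree identically, so it is enough to assume exactness on any nonempty open set of weights.

## 4 Extensions

Theorem 2 uses exactness, rational probabilities, and fresh weights at every position. We now remove all three assumptions, at the price of a constant in the exponent.

With few weights, a network can afford to read all of them at every position, so we need a different obstacle. We write a random table into the observations, and let the weights select $k$ of its entries, at geometrically growing distances. The labels will reveal each selected entry long before its position. A short stretch of a small network cannot contain a distant part of the table, so the $k$ entries must be carried in the state. The counting follows the idea of Nečiporuk (1966), and the geometric scales recall the epochs of Fredman and Saks (1989).

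Let $k$ be large, and put

$$N=16^k,\qquad M=N^3,\qquad n=M^{k+1},\qquad L=12k(k+1)N,\qquad T_0=nL=2^{O(k^2)}.$$

Our CRF has eight labels, each a triple of bits called the *guess*, the *flag* and the *value*. It has $g=6k+5$ indicators. An observation is a list of $g$ sets of label pairs, and $f_i(s,s',o)=1$ when $(s,s')$ belongs to the $i$th set of $o$. This CRF has a finite observation alphabet and depends only on $k$.

An *input* is a pair of integers $(y,z)$ with $0\le y<n/2$ and $0\le z<M^k$. We write $y$ with $3k+3$ digits and $z$ with $3k$ digits in base $N$. For $j=1,\dots,k$, define

$$p_j=M^j\big(\lfloor y/M^j\rfloor+2\big)+(z\bmod M^j),\qquad u_j=y+3M^{j-1}.$$

Since $y+M^j<p_j<y+3M^j$, we have

$$y<u_1<p_1<u_2<p_2<\dots<u_k<p_k<n. \qquad (4)$$

Given $T\ge T_0$, divide the positions into $\lfloor T/T_0\rfloor$ *periods* of length $T_0$ and a remainder. Divide each period into $n$ *cells* of length $L$, numbered from 0.

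**Lemma 6** *For every table $R\in\{0,1\}^n$ and every $T\ge T_0$, there are observations $h$ of length $T$, and weights $\lambda(y,z)$ for each input, with two properties. First, each weight depends on at most one digit of the input. Second, under $\lambda(y,z)$ some labeling has probability at least $0.9$, and in this labeling the first label of cell $u_j$ has value $R_{p_j}$, for every $j$ and in every period.*

*Proof* We use one indicator for each digit, a *unit* indicator, and a *penalty* indicator. Let $\varepsilon=1/(20T)$. The unit weight is $\varepsilon$, and the weight for a digit equal to $d$ is $\varepsilon^{2d+1}$. Call a labeling *legal* if the penalty indicator is never true. By choosing the observations, we can make legality express any constraints on adjacent labels.

Divide each cell into $6k(k+1)$ blocks of $2N$ positions. A legal labeling must be constant on each block, and equal to $(0,0,0)$ on the remainder. The flag and value of a block must be prescribed functions of its own guess and of the flag and value of the block to its right. For the last block of a period, we take the latter two to be 0. Legal labelings then correspond exactly to choices of the guesses.

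Each block asks whether a particular digit $d$ is at least a particular number $v\in\{0,\dots,N\}$. If the guess is no, the indicator of that digit is true at one position of the block. If the guess is yes, the unit indicator is true at $2v$ positions. The two guesses have weights $\varepsilon^{2d+1}$ and $\varepsilon^{2v}$, so the wrong one has at most $\varepsilon$ times the weight of the right one. Conditioned on legality, the guesses are independent, and all are right with probability at least $0.95$. Choose one penalty weight, small enough that legality has probability at least $0.95$ for each of the finitely many inputs. The legal labeling with all guesses right then has probability at least $0.9$.

It remains to choose the questions and the prescribed functions, which act as a program running from right to left. In cell $i$, for each $j$ in turn, the program tests whether $i=p_j$. This holds exactly when $\lfloor y/M^j\rfloor=\lfloor i/M^j\rfloor-2$ and $z\equiv i \pmod{M^j}$. The condition is either impossible, in which case its blocks leave the value alone, or a conjunction of $3(k+1)$ equations for single digits. Each equation takes two questions, and the flag accumulates the conjunction. If the test succeeds, its final block sets the value to $R_i$. Otherwise the value passes on unchanged. By Equation 4, the last assignment before the program finishes cell $u_j$ is made in cell $p_j$. ◇

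An *$m$-predictor* is a Markov chain with at most $m$ arcs, a start state, and two terminal states called 0 and 1. Every state must have a path to a terminal state, and the outgoing probabilities of each nonterminal state must be positive functions of one digit of the input. The predictor *computes* 1 on an input if it ends at 1 with probability greater than $1/2$, and computes 0 otherwise. Let $\mathcal F(m)$ be the set of functions computed by $m$-predictors.

We use a standard consequence of the theorem of Warren (1968), stated for instance by Goldberg and Jerrum (1995). If $K\ge\ell$, then $K$ real polynomials of degree at most $\delta\ge1$ in $\ell$ variables take at most $(8e\delta K/\ell)^\ell$ sign patterns in $\{-,0,+\}^K$. Since there are never more than $3^K$ patterns, the bound $(8e\delta K)^\ell$ holds for all $K\ge1$.

**Lemma 7** $\log|\mathcal F(m)|=O\big(mN(\log m+k^2)\big)$.

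*Proof* There are at most $m$ nonterminal states. So there are $2^{O(m\log(mk))}$ choices for the graph, the start state, and the digit used at each state. Given these, a predictor is specified by at most $mN$ real numbers, one for each arc and each value of its digit.

By Cramer's rule, the probability of ending at 1 on a given input is $A/D$, where $A$ and $D$ are polynomials of degree at most $m$ in these numbers, and $D$ is nonzero at every predictor. The computed bit is determined by the sign of $D(2A-D)$. There are at most $N^{6k+3}=2^{O(k^2)}$ inputs, so the bound on sign patterns gives the result. ◇

Put $m_j=2^{k+1}LM^{j-1}$.

**Lemma 8** *For all large $k$ there is a table $R$ such that, for every $y$ and all $F_1\in\mathcal F(m_1),\dots,F_k\in\mathcal F(m_k)$, fewer than a $2^{1-k}$ fraction of the values $z$ satisfy $F_j(y,z)=R_{p_j}$ for all $j$.*

*Proof* Choose $R$ uniformly at random. Fix $y$, $j$, and $F_1,\dots,F_j$. Let $E_i$ be the set of $z$ on which the first $i$ predictions are right, and let $\mu_i$ be its density, with $\mu_0=1$. Then

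$$\mu_j=\tfrac12(\mu_{j-1}+X),\qquad X=M^{-k}\sum_{z\in E_{j-1}}(-1)^{F_j(y,z)+R_{p_j}} .$$

As $z$ varies, $p_j$ is uniform on a set $J$ of $M^j$ cells. By Equation 4, every cell of $J$ lies beyond $u_j$, while $E_{j-1}$ depends only on entries of $R$ before $u_j$. Condition on the entries outside $J$. Then $X=\sum_{i\in J}c_i(-1)^{R_i}$ for constants with $|c_i|\le M^{-j}$, and Hoeffding's inequality gives

$$\Pr\big[X>2^{-k}\big]\le\exp\big(-\tfrac12 4^{-k}M^j\big)=\exp\big(-\tfrac12 4^kN^2M^{j-1}\big).$$

By Lemma 7, the number of choices of $y,F_1,\dots,F_j$ is $\exp\big(O(2^kk^4N^2M^{j-1})\big)$. For large $k$, a union bound over these choices and over $j$ leaves a table for which $X\le2^{-k}$ always. For that table, $\mu_k\le2^{-k}+2^{-k}(1-2^{-k})<2^{1-k}$. ◇

**Theorem 3** *For every sufficiently large $k$, there are a CRF with eight labels and $g=6k+5$ indicators, and a length $T_0=2^{O(k^2)}$, with the following property. For every $T\ge T_0$ there are observations $h$ of length $T$ such that any network of length $T$, rational or not, whose output is within total variation distance $1/3$ of $P(\cdot|h)$ for all weights in $(0,1)^g$ has more than $2^kT/16$ arcs.*

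*Proof* Take $R$ from Lemma 8 and $h$ from Lemma 6, and put $w=2^k/8$. Assign each arc to the time of the state it leaves. The periods cover at least $T/2$ positions, so it suffices to show that each period has more than $wT_0$ arcs. Suppose that some period has at most $wT_0=wLn$.

Call a cell *heavy* if it begins a stretch of $\ell$ cells within this period, for some $\ell$, that has more than $4wL\ell$ arcs. Take such a stretch for the leftmost heavy cell, then one for the leftmost heavy cell not yet covered, and so on. These stretches are disjoint and cover all heavy cells, and their total length is less than $n/4$. So some cell $y<n/2$ is not heavy.

Cell $y$ has at most $4wL$ arcs, so some time $\tau$ in it has at most $4w=2^{k-1}$ states. Moreover, cells $y,\dots,u_j$ have at most $4wL(3M^{j-1}+1)\le m_j$ arcs. For a state $q$ of time $\tau$, start the network at $q$, stop when it emits the first label of cell $u_j$, and return the value bit of that label. With the weights of Lemma 6, this is an $m_j$-predictor. Let $F_{q,j}$ be the function it computes.

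For each $z$, the network with weights $\lambda(y,z)$ emits the labeling of Lemma 6 with probability at least $0.9-1/3>1/2$. Conditioning on the first state of time $\tau$, we find a state $q$ from which the rest of that labeling is emitted with probability greater than $1/2$. For this $q$, we have $F_{q,j}(y,z)=R_{p_j}$ for all $j$. There are at most $2^{k-1}$ states of time $\tau$, so one of them serves at least a $2^{1-k}$ fraction of the values $z$. This contradicts Lemma 8. ◇

Thus no reduction to networks has size $T$ times a polynomial in the numbers of labels and indicators. Taking $k$ to be a small multiple of $\sqrt{\log T}$ gives a lower bound of $T\,2^{\Omega(\sqrt{\log T})}$ with $O(\sqrt{\log T})$ weights. By the remark after Theorem 1, this is optimal up to the constant in the exponent.

## 5 Discussion

For fixed numerical weights, a CRF can be renormalized into a Markov chain with $O(S^2T)$ arcs; Smith and Johnson (2007) give conversions of this kind for weighted grammars. So no argument about a single distribution, such as a rank bound, could prove our theorems. The cost comes from keeping the parameters shared, which Goodman observed is lost when non-emitting arcs are eliminated. The label bias results of Lafferty, McCallum, and Pereira (2001) and Andor et al. (2016) separate global from local normalization when the local model cannot look far enough ahead. Our networks may look anywhere, and Theorem 2 measures how many states that takes.

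Plain networks are finite automata that toss coins of unknown bias. Mossel and Peres (2005) and Paes Leme and Schneider (2026) study which functions such automata can simulate, whereas our question is how large they must be. Overheads of the form $2^{\Theta(\sqrt{\log T})}$ also occur in Knill's (1995) analysis of reversible pebbling. That analysis, like the classical results on checkpointing, optimizes over schedules of prescribed moves. Theorem 2 assumes no such structure. Its main step is Lemma 4, which shows that $S$ copies of a task really cost $S$ times as much. Statements of this kind can fail for ordinary branching programs (Potechin, 2017), and ours relies on the fact that a nonzero rational function is nonzero almost everywhere.

The lower bounds concern networks that are built from the observations alone and emit the labels. They are consistent with Goodman's non-emitting CRF network, which can be adapted to score one given labeling in linear size. They also say nothing about the speed of training.

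Some questions remain. Our upper and lower bounds for the free CRF differ by a factor of order $S^4$, which matters when the label set grows. The proof of Theorem 3 uses weights close to 0, and does not determine the best constant in the exponent for approximation. Finally, Theorem 3 gives fixed CRFs with arbitrarily large cost per position, but we do not know whether a single fixed CRF can force a cost per position of $2^{\Omega(\sqrt{\log T})}$.
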